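\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\xc}{\mathbf{x}}
\newcommand{\Xc}{\mathbf{X}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{A Short Analysis of the Undecided State Dynamics\\ with Stubborn Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Undecided State Dynamics} (USD) with stubborn agents, $n$ agents choose between two opinions, and an agent with Opinion~1 ignores an encounter with Opinion~2 with probability $p$.
Berenbrink, Biermeier and Hahn found a phase transition at $p=1-x_1/x_2$, for constant $p$, initial supports $x_1\le x_2$ of linear size, and at most $n/2$ undecided agents.
They bound the convergence time by $O(n\log n)$ interactions away from this threshold and by $O(n\log^2 n)$ close to it, with high probability.
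We give a short, self-contained proof of their theorem.
It assigns exponentially distributed weights to the decided agents and rests on one exact identity for the resulting random bias.
The proof has no phases and needs no bounds on the number of undecided agents.
Under the same assumptions, it improves the bound close to the threshold to $O(n\log n)$, which answers a question of these authors, and it determines the winning probabilities exactly.
\end{abstract}

\section{Introduction}

We study consensus on two opinions in a population of $n$ anonymous agents that meet in random pairs.
In the \emph{undecided state dynamics}, an agent that sees the opposite opinion gives up its own, and an agent without an opinion copies the next one it sees.
Berenbrink, Biermeier and Hahn~\cite{BBH24} introduced a variant that favors Opinion~1: its supporters are \emph{stubborn} and give it up only with probability $1-p$.
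Their main theorem says how much stubbornness a minority needs in order to win, and how long the agents take to agree.

Their proof follows the process through several stages.
A submartingale argument creates a weighted bias of order $\sqrt{n\log n}$, repeated doubling makes it linear, a drift theorem removes the losing opinion, and an epidemic converts the remaining agents.
Separate random walk arguments bound the number of undecided agents from above and from below, and part of the work is done once for each opinion.
We are not aware of another proof of the theorem.

\paragraph{Our Contribution}
We prove the whole theorem from two one-step calculations, Lemmas~\ref{lem:identity} and~\ref{lem:psi}.
Both hold in every reachable configuration, so there are no stages to connect and no bad events to exclude along the way.
The first gives a martingale that identifies the winner.
Together they give one potential that contracts in expectation from the first interaction until consensus, and Markov's inequality then bounds the time.
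Beyond this we use only textbook inequalities and elementary facts about exponential random variables.

The argument also gives more than the original theorem.
For constant $p$, the convergence time close to the threshold is $O(n\log n)$, so the additional logarithm that \cite{BBH24} asks about can be removed.
Moreover, the probability that Opinion~1 wins is exactly a binomial tail.

\subsection{Related Work}

\paragraph{Undecided State Dynamics}
The case $p=0$ goes back to Angluin, Aspnes and Eisenstat~\cite{AAE08} and to Perron, Vasudevan and Vojnovi\'c~\cite{PVV09}, and our proof owes something to each.
Angluin et al.\ prove convergence in $O(n\log n)$ interactions.
They use a regularized inverse square of the bias as a potential, and combine it with further potentials for different regions of the configuration space.
The ideas of tracking a negative power of the bias, and of letting one potential pay for the growth of another, are theirs.
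Perron et al.\ compute the error probability for $p=0$ exactly and find that it does not depend on the number of undecided agents.
Theorem~\ref{thm:winner} extends this to all $p$.

Condon et al.~\cite{CHKM17} simplify the analysis for $p=0$ by relating the protocol to a tri-molecular reaction network.
For the USD with many opinions and no stubbornness, see Amir et al.~\cite{AAB23} and Cooper et al.~\cite{CMRSS26}.
These three analyses all proceed in phases.

\paragraph{Biased Opinions}
The stubborn USD, its threshold, and the \emph{weighted bias} $x_1-(1-p)x_2$ together with its drift are due to~\cite{BBH24}.
Our key identity generalizes that drift computation.
The same paper surveys other biased dynamics and proves a separate monotonicity theorem by coupling, which we neither use nor reprove.

\paragraph{Urns and Exponential Weights}
Each half of our identity comes from a classical idea.
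Encounters between opposite opinions resemble the gladiator game of Kaminsky, Luks and Nelson~\cite{KLN84}, which is solved by giving the fighters exponential lifetimes; see also~\cite{RSY12}.
Adoptions by undecided agents are steps of a P\'olya urn, whose relation to gamma and beta variables is well known~\cite{AK68}.
Cho et al.~\cite{CFH20} use this relation to analyze majority consensus in growing populations.
Our observation is that a single random variable fits both kinds of step exactly, and that a negative moment of it controls the convergence time.

\section{Problem Definition \& Main Result}

Each of $n$ agents has Opinion~1, has Opinion~2, or is undecided.
A \emph{configuration} $\xc=(x_1,x_2,u)$ lists the numbers of agents in these three states, and $\Xc(t)$ is the configuration after $t$ interactions.
Since $u=n-x_1-x_2$, we write $f(\xc)$ and $f(x_1,x_2)$ interchangeably.
An event holds \emph{with high probability} (w.h.p.) if its probability is $1-n^{-\Omega(1)}$.

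\paragraph{Undecided State Dynamics with Stubborn Agents}
Fix $p\in[0,1]$ and put $q=1-p$.
In every interaction an initiator and a responder are drawn independently and uniformly, and only the initiator may change its state.
An undecided initiator copies the state of the responder.
If the two agents have opposite opinions, then an initiator with Opinion~2 always becomes undecided, and an initiator with Opinion~1 does so with probability $q$.
The possible changes of $(x_1,x_2)$ are therefore
\[
\begin{array}{c|cc|cc}
 & \multicolumn{2}{c|}{\text{adoptions}} & \multicolumn{2}{c}{\text{collisions}}\\
\text{new value} & (x_1+1,x_2) & (x_1,x_2+1) & (x_1-1,x_2) & (x_1,x_2-1)\\ \hline
n^2\cdot\text{probability} & ux_1 & ux_2 & qx_1x_2 & x_1x_2
\end{array}
\]
We denote the scaled drift of a function $f$ by $Lf(\xc)=n^2\,\E[f(\Xc(t+1))-f(\xc)\mid \Xc(t)=\xc]$.
By the table,
\begin{equation}\label{eq:L}
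\begin{split}
Lf(\xc)={}&u\,\bigl[x_1f(x_1+1,x_2)+x_2f(x_1,x_2+1)-(x_1+x_2)f(\xc)\bigr]\\
&+x_1x_2\,\bigl[qf(x_1-1,x_2)+f(x_1,x_2-1)-(1+q)f(\xc)\bigr].
\end{split}
\end{equation}
Here and below, terms with coefficient zero are omitted.

Call a configuration \emph{valid} if $x_1+qx_2>0$.
The process never leaves the valid configurations: for $q>0$ the responder of a collision stays decided, and for $q=0$ the support of Opinion~1 never decreases.

\subsection{Results}

For the process started in $\xc$, let $T_i=T_i(p,\xc)$ be the first time at which all agents have Opinion~$i$.
We say that Opinion~$i$ \emph{wins} if $T_i<\infty$, and we put $T_{1\vee2}=\min\{T_1,T_2\}$.
The following is Theorem~1 of~\cite{BBH24}, with $n\log n$ in place of $n\log^2 n$ in the third statement.

\begin{theorem}\label{thm:main}
Fix constants $\varepsilon,p\in(0,1]$.
Suppose that $\xc=(x_1,x_2,u)$ satisfies $\varepsilon n\le x_1\le x_2$ and $u\le n/2$, and put $p_s=1-x_1/x_2$.
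Then, w.h.p.,
\begin{enumerate}
\item $T_1(p,\xc)=O(n\log n)$ if $p-p_s=\Omega\bigl(\sqrt{n^{-1}\log n}\bigr)$,
\item $T_2(p,\xc)=O(n\log n)$ if $p_s-p=\Omega\bigl(\sqrt{n^{-1}\log n}\bigr)$,
\item $T_{1\vee2}(p,\xc)=O(n\log n)$ in all cases.
\end{enumerate}
More precisely, let $k,\gamma>0$ be any constants and let $n$ be large enough.
With a hidden constant that depends only on $\varepsilon$, $p$ and $k$, Statement~3 fails with probability at most $5n^{-k}$.
If $|p-p_s|\ge\gamma\sqrt{n^{-1}\ln n}$, the applicable one of Statements~1 and~2 fails with probability at most $5n^{-k}+n^{-\gamma^2/32}$.
\end{theorem}

We obtain it by asking separately who wins and when.
Let $\Delta_w=x_1-qx_2$ be the weighted bias of $\xc$.

\begin{theorem}\label{thm:winner}
Let $p\in[0,1]$ and start in a configuration with $x_1,x_2\ge1$.
Then
\[
\Pr[\text{Opinion 1 wins}]=\Pr\Bigl[\Bin\Bigl(x_1+x_2-1,\frac1{2-p}\Bigr)\ge x_2\Bigr].
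\]
With probability at least $1-e^{-\Delta_w^2/(2n)}$, the winner is Opinion~1 if $\Delta_w>0$ and Opinion~2 if $\Delta_w<0$.
\end{theorem}

\begin{theorem}\label{thm:time}
Let $p\in[0,1]$ and start in a configuration with $x_1\ge1$.
Put $c=1-p$ if $p<1$, and $c=x_1/n$ if $p=1$.
If $cn\ge4$, then for every integer $t\ge0$,
\[
\Pr[T_{1\vee2}>t]\le 5n\,e^{-ct/(14n)}.
\]
\end{theorem}

\paragraph{Main Idea of the Analysis}
The weighted bias satisfies $L\Delta_w=u\Delta_w$.
This drift is useless when $\Delta_w$ is close to zero and when $u$ is small, and these two obstacles cause most of the work in~\cite{BBH24}.

To remove the first obstacle, we count every decided agent with an independent exponential weight.
The resulting random variable $W$ has mean $\Delta_w$, but $\E|W|^{-1/2}$ is finite even if $\Delta_w=0$.
This moment decays at a rate exactly proportional to $u$, and $\Pr[W>0]$ is a martingale.
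To remove the second obstacle, we note that a small $u$ is helpful in another way: it makes $x_1x_2+u$ shrink, and this quantity vanishes exactly at consensus.
In a suitable geometric mean of the two potentials, $u$ cancels from the rate.

\paragraph{Outline of the paper}
Section~\ref{sec:identity} proves the identity for $W$.
Sections~\ref{sec:winner} and~\ref{sec:time} derive Theorems~\ref{thm:winner} and~\ref{thm:time} from it, and Section~\ref{sec:main} combines them.
The standard facts we need are stated in Appendix~\ref{apx:aux}.

\section{Randomizing the weighted bias}\label{sec:identity}

Let $A_1,A_2,\dots,B_1,B_2,\dots$ be independent exponential random variables with mean~$1$.
For a valid configuration $\xc$ define
\[
G_1=\sum_{i=1}^{x_1}A_i,\qquad G_2=\sum_{j=1}^{x_2}B_j,\qquad W=W(x_1,x_2)=G_1-qG_2.
\]
The weights are not part of the process.
They only serve to define deterministic functions of the configuration.
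By validity, $A_1$ or a nonzero multiple of $B_1$ is an independent summand of $W$.
Hence $W$ has a bounded density, and this density is at most $1$ if $x_1\ge1$.

\begin{lemma}\label{lem:identity}
Let $\alpha>-1$, and let $g\colon\mathbb{R}\setminus\{0\}\to[0,\infty)$ satisfy $g(sw)=s^\alpha g(w)$ for all $s>0$.
Then $f(\xc)=\E[g(W)]$ satisfies
\[
Lf(\xc)=\alpha\,u\,f(\xc)
\]
in every valid configuration.
\end{lemma}

\begin{proof}
The expectation is finite, since $g(w)=O(|w|^\alpha)$ and $W$ has a bounded density and finite moments.
We evaluate the two brackets in~\eqref{eq:L}.

\emph{Collisions.}
Let $x_1,x_2\ge1$.
By memorylessness (Lemma~\ref{lem:exp}(a)), $A_{x_1}-qB_{x_2}$ is distributed as $A_{x_1}$ with probability $1/(1+q)$ and as $-qB_{x_2}$ with probability $q/(1+q)$.
Adding the other summands of $W$, which are independent of these two, gives
\begin{equation}\label{eq:collision}
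f(x_1,x_2)=\frac1{1+q}\,f(x_1,x_2-1)+\frac q{1+q}\,f(x_1-1,x_2).
\end{equation}
So the second bracket is zero.

\emph{Adoptions.}
The sum of $k\ge1$ weights has density $\rho_k(s)=s^{k-1}e^{-s}/(k-1)!$, and $k\rho_{k+1}(s)=s\rho_k(s)$.
Therefore
\[
x_1f(x_1+1,x_2)=\E[G_1\,g(W)]\qquad\text{and}\qquad x_2f(x_1,x_2+1)=\E[G_2\,g(W)],
\]
where both sides vanish if the respective $x_i$ is zero.
Put $m=x_1+x_2$ and $S=G_1+G_2$.
By Lemma~\ref{lem:exp}(b), $S$ is independent of $W/S$, and $\E[S^{\alpha+1}]=(m+\alpha)\E[S^\alpha]$.
The two terms above thus add up to
\[
\E[S\,g(W)]=\E[S^{\alpha+1}]\,\E[g(W/S)]=(m+\alpha)\,\E[S^\alpha]\,\E[g(W/S)]=(m+\alpha)f(\xc).
\]
So the first bracket equals $\alpha f(\xc)$.
\end{proof}

\section{Which opinion wins}\label{sec:winner}

In this section we use Lemma~\ref{lem:identity} with $\alpha=0$.

\begin{proof}[Proof of Theorem~\ref{thm:winner}]
Consensus is reachable from every valid configuration: an agent with Opinion~1 can convert all others, and if there is none, the undecided agents can all adopt Opinion~2.
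As the chain is finite, some opinion wins almost surely.

Let $h(\xc)=\Pr[W>0]$.
Lemma~\ref{lem:identity} for the indicator function of $(0,\infty)$ gives $Lh=0$, so $\E[h(\Xc(t))]=h(\xc)$ for all $t$.
The bounded sequence $h(\Xc(t))$ is eventually $1$ if Opinion~1 wins and eventually $0$ if Opinion~2 wins.
Letting $t\to\infty$ shows that Opinion~1 wins with probability $h(\xc)$.

Now toss a coin that shows heads with probability $\theta=1/(1+q)=1/(2-p)$.
The probability of seeing $x_2$ heads before $x_1$ tails satisfies the recursion~\eqref{eq:collision}.
Like $h$, it equals $1$ for $x_2=0$ and $0$ for $x_1=0$.
By induction on $m=x_1+x_2$, it equals $h(\xc)$.
The event occurs exactly if the first $m-1$ tosses contain at least $x_2$ heads, which proves the formula.

Finally, let $Z\sim\Bin(m,\theta)$ count the heads in the first $m$ tosses.
If the $x_2$ heads come first, then $Z\ge x_2$, and if the $x_1$ tails come first, then $Z\le x_2$.
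We have $\E[Z]-x_2=\theta\Delta_w$ and $\theta\ge1/2$.
By Hoeffding's inequality (Lemma~\ref{lem:hoeffding}), the opinion favored by the sign of $\Delta_w$ loses with probability at most $e^{-2\theta^2\Delta_w^2/m}\le e^{-\Delta_w^2/(2n)}$.
\end{proof}

\section{Bounding the convergence time}\label{sec:time}

In this section we work under the assumptions of Theorem~\ref{thm:time} and use the two potentials
\[
F(\xc)=\E\bigl[|W|^{-1/2}\bigr]\qquad\text{and}\qquad\Psi(\xc)=x_1x_2+u.
\]
Lemma~\ref{lem:identity} with $\alpha=-1/2$ gives $LF=-uF/2$, so $F$ decays quickly when $u$ is large.
The next lemma shows that $\Psi$ decays quickly when $u$ is small.

\begin{lemma}\label{lem:psi}
Every reachable configuration satisfies $L\Psi\le(3u+2-cn)\,\Psi$.
\end{lemma}

\begin{proof}
We have $x_1+qx_2+u\ge cn$.
For $p<1$ this holds because $c=q\le1$, and for $p=1$ because $x_1$ never drops below its initial value $cn$.
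From the transition probabilities,
\[
L(x_1x_2)=x_1x_2\,(2u-x_1-qx_2)\le(3u-cn)\,x_1x_2
\]
and
\[
Lu=(1+q)\,x_1x_2+(u-n)\,u\le2x_1x_2+(3u+2-cn)\,u.
\]
Adding the two inequalities proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $\Phi=\Psi^{1/7}F^{6/7}$.
Fix a reachable configuration, and let primes denote the values after one more interaction.
By Lemmas~\ref{lem:psi} and~\ref{lem:identity} and the inequality $1+z\le e^z$,
\[
\E[\Psi']\le e^{(3u+2-cn)/n^2}\,\Psi\qquad\text{and}\qquad\E[F']\le e^{-u/(2n^2)}\,F.
\]
In H\"older's inequality the terms with $u$ cancel, and $cn\ge4$ gives
\[
\E[\Phi']\le\E[\Psi']^{1/7}\,\E[F']^{6/7}\le e^{(2-cn)/(7n^2)}\,\Phi\le e^{-c/(14n)}\,\Phi.
\]
Hence $\E[\Phi(\Xc(t))]\le e^{-ct/(14n)}\,\Phi(\Xc(0))$.

Initially $x_1\ge1$, so the density of $W$ is at most $1$ and $F\le1+\int_{-1}^1|w|^{-1/2}\,dw=5$.
Together with $\Psi\le n^2$, this gives $\Phi(\Xc(0))\le5n^{2/7}$.
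On the other hand, $\Psi\ge1$ until consensus is reached, and Jensen's inequality gives $F\ge(\E|W|)^{-1/2}\ge n^{-1/2}$ in every valid configuration.
Thus $T_{1\vee2}>t$ implies $\Phi(\Xc(t))\ge n^{-3/7}$.
By Markov's inequality,
\[
\Pr[T_{1\vee2}>t]\le n^{3/7}\,\E[\Phi(\Xc(t))]\le5n^{5/7}e^{-ct/(14n)}\le 5n\,e^{-ct/(14n)}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proof}
The number $c$ in Theorem~\ref{thm:time} is the positive constant $1-p$ if $p<1$, and it is at least $\varepsilon$ if $p=1$.
So $cn\ge4$ for large $n$, and
\[
T_{1\vee2}\le\bigl\lceil14(k+1)\,c^{-1}\,n\ln n\bigr\rceil=O(n\log n)
\]
except with probability $5n^{-k}$.
This is Statement~3.

Next, $\Delta_w=x_2\,(p-p_s)$, and $x_2\ge n/4$ because $x_1\le x_2$ and $u\le n/2$.
If $|p-p_s|\ge\gamma\sqrt{n^{-1}\ln n}$, then $\Delta_w^2/(2n)\ge(\gamma^2/32)\ln n$.
By Theorem~\ref{thm:winner}, except with probability $n^{-\gamma^2/32}$, we have $T_{1\vee2}=T_1$ if $p>p_s$ and $T_{1\vee2}=T_2$ if $p<p_s$.
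A union bound with Statement~3 gives Statements~1 and~2.
\end{proof}

\section{Conclusion}

The phase transition of the stubborn USD follows from two cases of the identity $Lf=\alpha uf$.
The case $\alpha=0$ determines the winner, and the case $\alpha=-1/2$, combined with the drift of $x_1x_2+u$, bounds the time.
In the setting of Theorem~\ref{thm:main} the order $n\log n$ is optimal by the coupon collector bound noted in~\cite{BBH24}, since each of the at least $\varepsilon n$ initial supporters of the losing opinion has to initiate an interaction.
Theorems~\ref{thm:winner} and~\ref{thm:time} allow $p=0$, so they also reprove the convergence and correctness of the classical approximate majority protocol.

\paragraph{Open questions}
For $p<1$, the time bound from Theorem~\ref{thm:time} carries a factor $1/(1-p)$.
We have not tried to find the right dependence on $p$ and on the initial configuration when $p$ tends to $1$ with $n$.
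Also, identity~\eqref{eq:collision} relies on there being only two opinions.
It would be interesting to know whether random weights can shorten the analysis for three or more.

\begin{thebibliography}{99}

\bibitem{AAB23}
T.~Amir, J.~Aspnes, P.~Berenbrink, F.~Biermeier, C.~Hahn, D.~Kaaser, and J.~Lazarsfeld.
Fast convergence of $k$-opinion undecided state dynamics in the population protocol model.
In \emph{Proc.\ PODC}, 2023. arXiv:2302.12508.

\bibitem{AAE08}
D.~Angluin, J.~Aspnes, and D.~Eisenstat.
A simple population protocol for fast robust approximate majority.
\emph{Distributed Computing}, 21(2):87--102, 2008.

\bibitem{AK68}
K.~B. Athreya and S.~Karlin.
Embedding of urn schemes into continuous time Markov branching processes and related limit theorems.
\emph{Annals of Mathematical Statistics}, 39(6):1801--1817, 1968.

\bibitem{BBH24}
P.~Berenbrink, F.~Biermeier, and C.~Hahn.
Undecided state dynamics with stubborn agents.
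arXiv:2406.07335, 2024.

\bibitem{CFH20}
D.-J. Cho, M.~F\"ugger, C.~Hopper, M.~Kushwaha, T.~Nowak, and Q.~Soubeyran.
Distributed computation with continual population growth.
arXiv:2003.09972, 2020.

\bibitem{CHKM17}
A.~Condon, M.~Hajiaghayi, D.~Kirkpatrick, and J.~Ma\v{n}uch.
Simplifying analyses of chemical reaction networks for approximate majority.
In \emph{Proc.\ DNA Computing and Molecular Programming}, 2017.

\bibitem{CMRSS26}
C.~Cooper, F.~Mallmann-Trenn, T.~Radzik, N.~Shimizu, and T.~Shiraga.
Undecided state dynamics with many opinions.
arXiv:2603.02636, 2026.

\bibitem{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{KLN84}
K.~S. Kaminsky, E.~M. Luks, and P.~I. Nelson.
Strategy, nontransitive dominance and the exponential distribution.
\emph{Australian Journal of Statistics}, 26(2):111--118, 1984.

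\bibitem{PVV09}
E.~Perron, D.~Vasudevan, and M.~Vojnovi\'c.
Using three states for binary consensus on complete graphs.
In \emph{Proc.\ IEEE INFOCOM}, 2009.

\bibitem{RSY12}
Y.~Rinott, M.~Scarsini, and Y.~Yu.
A Colonel Blotto gladiator game.
\emph{Mathematics of Operations Research}, 37(4):574--590, 2012.

\end{thebibliography}

\appendix

\section{Auxiliary Results}\label{apx:aux}

The following facts are standard.
We include the short proof of the first lemma for completeness.

\begin{lemma}\label{lem:exp}
With the notation of Section~\ref{sec:identity}, the following hold.
\begin{enumerate}
\item[(a)] For $q\ge0$, the law of $A_1-qB_1$ is the mixture of the laws of $A_1$ and $-qB_1$ with weights $1/(1+q)$ and $q/(1+q)$.
\item[(b)] If $m=x_1+x_2\ge1$, then $S=G_1+G_2$ is independent of $(G_1/S,G_2/S)$, and $\E[S^{\alpha+1}]=(m+\alpha)\E[S^\alpha]<\infty$ for all $\alpha>-1$.
\end{enumerate}
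\end{lemma}

\begin{proof}
(a) The case $q=0$ is trivial.
For $q>0$ and $s\ge0$,
\[
\Pr[A_1-qB_1>s]=\E\bigl[e^{-s-qB_1}\bigr]=\frac{e^{-s}}{1+q},\qquad
\Pr[A_1-qB_1<-s]=\E\bigl[e^{-(s+A_1)/q}\bigr]=\frac{q\,e^{-s/q}}{1+q}.
\]
(b) If $x_1x_2=0$, then $G_1/S$ is constant.
Otherwise $(S,G_1/S)$ has density $s\,\rho_{x_1}(sb)\,\rho_{x_2}(s(1-b))$ at $(s,b)\in(0,\infty)\times(0,1)$.
This is a constant times $s^{m-1}e^{-s}\cdot b^{x_1-1}(1-b)^{x_2-1}$, which proves independence.
The claim on the moments follows from $\E[S^\alpha]=\Gamma(m+\alpha)/\Gamma(m)$.
\end{proof}

\begin{lemma}[Hoeffding~\cite{Hoe63}]\label{lem:hoeffding}
Let $Z\sim\Bin(m,\theta)$ and $\lambda\ge0$.
Then each of $\Pr[Z\ge m\theta+\lambda]$ and $\Pr[Z\le m\theta-\lambda]$ is at most $e^{-2\lambda^2/m}$.
\end{lemma}

\end{document}
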